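\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Recovery of signals beyond the sharp RIP bound via support
estimates that are better than chance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted $l_1$ minimization when the false indices of the prior
support estimate are random, while the sensing matrix and the signal are
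arbitrary. Suppose that the estimate contains a fraction $p$ of the support
and contains every other index independently with probability $q$. In high
dimension its accuracy is close to zero, far below the usual requirement of
$50\%$. We prove nevertheless that, for $t>4/3$, the sharp bound
$\delta_{tk}<\sqrt{(t-1)/t}$ of standard $l_1$ minimization can be exceeded if
and only if $p>q$. Up to factors depending only on $t$, the largest possible
gain is
\[
\min\Big\{\frac{(p-q)^2}{p(1-p)},\ \sqrt{1-q}\Big\}.
\]
For $p=1$ and $0<q\le 1-1/t$ we determine the threshold exactly, and it does
not depend on $q$. Recovery is stable and robust under both bounded $l_2$ noise
and Dantzig selector noise.
\end{abstract}

\section{Introduction}

Compressed sensing deals with signals that have many coordinates but few
significant ones. A signal $x\in\R^N$ of this kind is to be reconstructed from
\begin{equation}\label{model}
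y=Ax+z,
\end{equation}
where $A\in\R^{n\times N}$ is known, $n<N$, and $z$ is an error lying in a known
set $\mathcal B$. The two usual choices of this set are
\[
\mathcal B^{l_2}(\varepsilon)=\{z:\|z\|_2\le\varepsilon\},\qquad
\mathcal B^{DS}(\varepsilon)=\{z:\|A^Tz\|_\infty\le\varepsilon\}.
\]
The standard method \cite{CRT,CT} returns a vector of least $l_1$ norm among
those consistent with the data.

Often one also has an estimate $\wT\subseteq\{1,\dots,N\}$ of the support of
$x$. It can be used by fixing $\omega\in[0,1]$ and solving
\begin{equation}\label{prog}
\underset{v\in\R^N}{\rm minimize}\ \ \|v\|_{1,\w}=\sum_i\w_i|v_i|
\quad\text{subject to}\quad y-Av\in\mathcal B,\qquad
\w_i=\begin{cases}\omega,&i\in\wT,\\ 1,&i\notin\wT.\end{cases}
\end{equation}
The choice $\omega=1$ is the standard method. Vaswani and Lu \cite{VL} analysed
$\omega=0$, and Friedlander, Mansour, Saab and Yilmaz \cite{FMSY} analysed
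general $\omega$. Their guarantees use the restricted isometry property (RIP)
of Cand\`es and Tao \cite{CT}.

\begin{Definition}
For a positive integer $s$, the restricted isometry constant $\delta_s$ of $A$
is the least $\delta\ge0$ such that
\[
(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2
\]
whenever $v$ is $s$-sparse, that is, has at most $s$ nonzero entries.
Noninteger orders are rounded up.
\end{Definition}

Cai and Zhang \cite{CZ} proved that $\delta_{tk}<\sqrt{(t-1)/t}$ is the sharp
condition for recovering $k$-sparse signals by the standard method when
$t\ge4/3$. Chen and Li \cite{CL} extended this sufficient condition to
\eqref{prog}. As in \cite{FMSY}, their condition improves on the unweighted one
when more than $50\%$ of the indices of $\wT$ are correct. The same dividing
line occurs in the null space analysis of Mansour and Saab \cite{MS}. Further
RIP conditions were obtained for several weights \cite{NSW} and for weighted
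$l_p$ minimization \cite{GCN}. All these RIP conditions allow the false indices
of $\wT$ to occupy the positions that are worst for the matrix. For Gaussian
matrices the positions do not matter, and Khajehnejad et al.\ \cite{KXAH} showed
that weights can exploit a difference in density between two classes of
indices. That analysis depends on the randomness of $A$.

In this paper we ask what a support estimate is worth when the matrix and the
signal are worst case but the false indices are random. Let $\wT$ contain a
fraction $p$ of the support, and each other index with probability $q$. It then
has about $qN$ false indices, and for $N\gg k$ no bound in terms of its size and
accuracy can exceed $\sqrt{(t-1)/t}$ (Proposition \ref{prop}). We show that the
true threshold exceeds this value exactly when $p>q$. Thus the estimate only
has to be better than chance. We find the order of the gain uniformly in $p$
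and $q$: it is a $\chi^2$ divergence, capped at $\sqrt{1-q}$. We also find the
exact threshold when $p=1$ and $q\le1-1/t$. A question in a similar spirit, on
weak predictions for Max-Cut, was studied in \cite{CDGLP}.

The main step is a rigidity property of the Cai--Zhang bound. Near that bound,
all null vectors which almost defeat $l_1$ minimization at a given signal are
close to one another. They therefore cannot adapt to the random set $\wT$.

Section \ref{sec2} describes the model and collects basic lemmas and earlier
theorems. Section \ref{sec3} states the results, and Section \ref{sec4} proves
them.

\section{Preliminaries}\label{sec2}

We write $v_S$ for the vector equal to $v$ on $S$ and to zero elsewhere,
$\one_S$ for the indicator of $S$, and $\|v\|_0$ for the number of nonzero
entries of $v$. Let $T_0$, with $|T_0|=k$, index $k$ entries of $x$ of largest
modulus. Following \cite{CL}, put $\wT_\alpha=\wT\cap T_0$ and
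$\wT_\beta=\wT\setminus T_0$, and define the size $\rho$ and the accuracy
$\alpha$ by $|\wT|=\rho k$ and $|\wT_\alpha|=\alpha\rho k$.

\begin{Definition}
Let $0\le p\le1$ and $0<q<1$. We call $\wT$ a \emph{$(p,q)$-estimate} if
$\wT_\alpha$ is a fixed subset of $T_0$ with $\lceil pk\rceil$ elements and
$\wT_\beta$ contains each index of $T_0^c$ independently with probability $q$.

The \emph{threshold} $\delta_t(p,q)$ is the supremum of the numbers $\delta$ for
which some $\omega\in[0,1]$ has the following property. With $y=Ax$ and
$\mathcal B=\{0\}$, the probability that $x$ is the unique solution of
\eqref{prog} tends to $1$ as $k\to\infty$, uniformly over $n$, $N$, all $A$ with
$\delta_{tk}\le\delta$, all $k$-sparse $x$ and all choices of $\wT_\alpha$.
\end{Definition}

Thus $A$, $x$ and $\wT_\alpha$ are arbitrary, but are chosen before $\wT_\beta$
is drawn. For $t>1$ we use the notation
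\begin{gather*}
s=\lceil tk\rceil,\qquad r=s-k,\qquad a=\sqrt{\frac t{t-1}},\qquad
\kappa_*=\frac{a+1}{a-1}=(\sqrt t+\sqrt{t-1})^2,\\
\delta_t^*=\sqrt{\frac{t-1}t},\qquad
\delta_t^\sharp=\frac{1+\delta_t^*}{3-\delta_t^*}.
\end{gather*}
If $\delta_{tk}\le\delta<1$, then after dividing $A$ by $\sqrt{1-\delta}$ we have
\begin{equation}\label{rip}
\|v\|_2^2\le\|Av\|_2^2\le\kappa\|v\|_2^2\quad\text{for all $s$-sparse }v,
\qquad \kappa=\frac{1+\delta}{1-\delta}.
\end{equation}
Conversely, a matrix whose upper and lower bounds have ratio $\kappa$ has a
multiple with $\delta_{tk}\le(\kappa-1)/(\kappa+1)$. The values $\delta_t^*$ and
$\delta_t^\sharp$ correspond to the ratios $\kappa_*$ and $\kappa_*+1$. Under
\eqref{rip} we write $G=A^TA$ and $d_i=G_{ii}\in[1,\kappa]$.

The first lemma is the standard block decomposition argument of \cite{CRT}.

\begin{Lemma}\label{blocks}
Assume \eqref{rip} and let $|T|=k$. Every $v\in\R^N$ satisfies
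\begin{gather}
\|Av\|_2^2\le\kappa\lceil\|v\|_0/s\rceil\,\|v\|_2^2,\qquad
\|Av\|_2\le\sqrt\kappa\,\big(\|v\|_2+\|v\|_1/\sqrt s\big),\label{up}\\
\|v\|_2\le\|Av\|_2+(1+\sqrt\kappa)\|v_{T^c}\|_1/\sqrt r.\label{low}
\end{gather}
\end{Lemma}

\begin{proof}
Cut $v$ into blocks of $s$ entries in order of decreasing modulus. The $l_2$
norm of each block after the first is at most $s^{-1/2}$ times the $l_1$ norm of
the preceding block. The triangle and Cauchy--Schwarz inequalities give
\eqref{up}. For \eqref{low}, cut $v_{T^c}$ in the same way into blocks of $r$
entries, and apply the lower bound in \eqref{rip} to the sum of $v_T$ and the
first block.
\end{proof}

In \cite{CZ,CL} a vector is written as an average of sparse vectors. We use the
same idea with independent coordinates, which makes the contribution of the
diagonal of $G$ explicit.

\begin{Lemma}\label{round}
Assume \eqref{rip}. Let $X$ have independent coordinates of finite variance,
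with $\sum_i\PP(X_i\ne0)\le s-l$ for some $l>0$. Then
\[
\Big(1-\frac s{l^2}\Big)\E\|X\|_2^2\le\|A\,\E X\|_2^2+\sum_id_i\Var X_i
\le\kappa\Big(1+\frac{2s}{l^2}\Big)\E\|X\|_2^2 .
\]
\end{Lemma}

\begin{proof}
The middle expression is $\E\|AX\|_2^2$. Let $n_i$ count the nonzero coordinates
other than the $i$th. By \eqref{rip} and \eqref{up},
\[
\sum_iX_i^2\,\one_{\{n_i<s\}}\le\|AX\|_2^2
\le\kappa\sum_iX_i^2\big(1+\lfloor n_i/s\rfloor\big).
\]
The variable $n_i$ is independent of $X_i$, and Chebyshev's inequality gives
$\PP(n_i\ge js)\le s/(jl)^2$ for $j\ge1$. Now take expectations.
\end{proof}

We also use Hoeffding's inequality \cite{H}: if a set $R$ contains each index
independently with probability $q$, then for fixed $v$ and $\lambda>0$,
\begin{equation}\label{hoef}
\PP\Big(\Big|\sum_{i\in R}v_i-q\sum_iv_i\Big|\ge\lambda\Big)
\le2\exp\big(-2\lambda^2/\|v\|_2^2\big).
\end{equation}

For comparison we recall the noiseless forms of the two closest results.

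\begin{Theorem}[\cite{CZ}]\label{cz}
Let $t\ge4/3$. If $\delta_{tk}<\delta_t^*$, then standard $l_1$ minimization
recovers every $k$-sparse signal. For every $\epsilon>0$ and all large $k$, the
condition $\delta_{tk}<\delta_t^*+\epsilon$ does not ensure this.
\end{Theorem}

\begin{Theorem}[\cite{CL}, Theorem 3.1]\label{cl}
Let $0\le\omega<1$, $\gamma=\omega+(1-\omega)\sqrt{1+\rho-2\alpha\rho}$ and
$d=1-\alpha\rho+\max\{\alpha,1-\alpha\}\rho$. If $t>d$ and
$\delta_{tk}<\sqrt{(t-d)/(t-d+\gamma^2)}$, then \eqref{prog} recovers every
$k$-sparse signal from any estimate of size $\rho$ and accuracy $\alpha$.
\end{Theorem}

For a $(p,q)$-estimate with $N\gg k$ we have $d\approx qN/k$, so Theorem
\ref{cl} does not apply at any fixed $t$.

\section{Main results}\label{sec3}

Define
\[
\chi^2(p,q)=\begin{cases}0,&p\le q,\\[2pt]
\dfrac{(p-q)^2}{p(1-p)},&p>q,\end{cases}
\qquad \Psi(p,q)=\min\big\{\chi^2(p,q),\sqrt{1-q}\big\}.
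\]
Here and below, a fraction with denominator $p(1-p)$ is $+\infty$ when $p=1$.

\begin{Theorem}\label{main}
For every $t>1$ there are $c_1,c_2>0$, depending only on $t$, with the
following property. Let $0<q<p\le1$ and choose $\omega$ by
\begin{equation}\label{weight}
\frac1\omega=1+c_1\min\Big\{\frac{p-q}{p(1-p)},\ \frac1{\sqrt{1-q}}\Big\}.
\end{equation}
There is $K=K(t,p,q)$ such that the following holds for $k\ge K$. Let
$x\in\R^N$ be arbitrary, let $\wT$ be a $(p,q)$-estimate, and suppose that
\begin{equation}\label{cond}
\delta_{tk}\le\sqrt{\frac{t-1}t}+c_2\Psi(p,q).
\end{equation}
Then with probability at least $1-e^{-k/K}$, for all $\varepsilon\ge0$ and all
$z\in\mathcal B$, every solution $\widehat x$ of \eqref{prog} satisfies
\begin{align}
\|\widehat x-x\|_2&\le K\Big(\varepsilon+\frac{\|x_{T_0^c}\|_{1,\w}}{\sqrt k}\Big)
&&\text{if }\mathcal B=\mathcal B^{l_2}(\varepsilon),\label{e1}\\
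\|\widehat x-x\|_2&\le K\Big(\sqrt k\,\varepsilon+\frac{\|x_{T_0^c}\|_{1,\w}}{\sqrt k}\Big)
&&\text{if }\mathcal B=\mathcal B^{DS}(\varepsilon).\label{e2}
\end{align}
\end{Theorem}

\begin{Remark}
Since $\|x_{T_0^c}\|_{1,\w}=\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{\wT^c\cap T_0^c}\|_1$,
these bounds have the same form as those of \cite{CL,FMSY}. They give exact
recovery of a $k$-sparse signal from noiseless data. No constant depends on $n$
or $N$. The probability statement concerns each fixed signal, and our proof does
not give an explicit value of $K$.
\end{Remark}

The gain in \eqref{cond} has the best possible order, even if the weight may be
chosen after seeing the signal and the estimate.

\begin{Theorem}\label{converse}
For every $t>4/3$ there is $c_3$, depending only on $t$, with the following
property. Let $0\le p\le1$, $0<q<1$ and $\epsilon>0$. For all large $k$ there are
a matrix with
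\[
\delta_{tk}\le\sqrt{\frac{t-1}t}+c_3\Psi(p,q)+\epsilon,
\]
a $k$-sparse signal $x$ and a $(p,q)$-estimate such that, with probability at
least $1-\epsilon$, no $\omega\in[0,1]$ makes $x$ the unique solution of the
noiseless problem \eqref{prog}.
\end{Theorem}

The next two theorems identify the largest value that the threshold can take.

\begin{Theorem}\label{plateau}
Let $t\ge4/3$, $0<q\le1-1/t$, $0<\omega\le1/4$ and
$\Gamma^2=p+(1-p)/\omega^2$. Suppose that $\delta_{tk}\le\delta<1$, where
\begin{equation}\label{cond2}
\Gamma^2\,\frac{1+\delta}{1-\delta}<\kappa_*+1 .
\end{equation}
Then the conclusions of Theorem \ref{main} hold with
$K=K(t,p,q,\omega,\delta)$. For $p=1$, condition \eqref{cond2} is
$\delta<\delta_t^\sharp$.
\end{Theorem}

\begin{Theorem}\label{ceiling}
Let $t\ge4/3$, $0\le p\le1$, $0<q<1$ and $\epsilon>0$. For all large $k$, the
failure described in Theorem \ref{converse} occurs for a matrix with
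$\delta_{tk}\le\delta_t^\sharp+\epsilon$.
\end{Theorem}

\begin{Proposition}\label{prop}
\begin{description}
\item[\rm(1)] If $t>4/3$, then for all $0\le p\le1$ and $0<q<1$,
\[
c_2\Psi(p,q)\le\delta_t(p,q)-\sqrt{\frac{t-1}t}\le c_3\Psi(p,q).
\]
In particular $\delta_t(p,q)>\sqrt{(t-1)/t}$ if and only if $p>q$.
\item[\rm(2)] If $t\ge4/3$, then $\delta_t(p,q)\le\delta_t^\sharp$ for all $p$ and
$q$, with equality when $p=1$ and $0<q\le1-1/t$.
\item[\rm(3)] Let $t>4/3$ and $\epsilon>0$. Suppose that the false indices may be
placed arbitrarily and that there are at least $k/(a-1)$ of them. Then for large
$k$ there are a matrix with $\delta_{tk}\le\delta_t^*+\epsilon$ and a $k$-sparse
signal for which every weight fails, whatever the size of $\wT_\alpha$.
\end{description}
\end{Proposition}

Part (3) shows that the randomness of the false indices is essential. By part
(1), an estimate with $p=\frac12+\theta$ and $q=\frac12-\theta$ gains order
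$\theta^2$ for small $\theta>0$. An estimate which keeps the whole support and
excludes a random fraction $\theta$ of the other indices gains order
$\sqrt\theta$. By part (2), this gain stops growing by the time $\theta$ reaches
$1/t$. For example, at $t=2$ the threshold is $(7+4\sqrt2)/17$ whether the
estimate excludes $50\%$ or $99\%$ of the other indices. Some values follow.
\begin{center}
\begin{tabular}{l|cccc}
$t$&$4/3$&$3/2$&$2$&$4$\\\hline
standard $l_1$ threshold $\delta_t^*$&$0.5000$&$0.5774$&$0.7071$&$0.8660$\\
$\delta_t(1,q)$ for $q\le1-1/t$&$0.6000$&$0.6511$&$0.7445$&$0.8744$
\end{tabular}
\end{center}
For $t>4/3$ some restriction on $q$ is needed in part (2), because
$\delta_t(1,q)\to\delta_t^*$ as $q\to1$. We do not know the largest $q$ for which
$\delta_t(1,q)=\delta_t^\sharp$.

\section{Proofs}\label{sec4}

Write $T=T_0$ and $R=\wT_\beta$. The letter $C$ denotes constants depending only
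on $t$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with the real
parameters fixed, uniformly in $N$ and $R$. In the proofs of Theorems \ref{main}
and \ref{plateau} we assume \eqref{rip} with $\kappa\le\kappa_*+1$; the
rescaling of $A$ affects only $K$.

Both theorems start from the same reduction. Let $\sigma$ vanish off $T$, with
$\sigma_i\in\{\pm1\}$ and $\sigma_ix_i=|x_i|$ on $T$. It suffices to find an
integer $j$ such that for $k\ge j$, with probability at least $1-e^{-k/j}$,
\begin{equation}\label{nsp}
\sum_{i\in T}\w_i\sigma_ih_i\le\Big(1-\frac1j\Big)\|h_{T^c}\|_{1,\w}
+j\sqrt k\,\|Ah\|_2\qquad\text{for all }h\in\R^N.
\end{equation}
Indeed, for $h=x-\widehat x$ the inequality
$\|\widehat x\|_{1,\w}\le\|x\|_{1,\w}$ gives
$\|h_{T^c}\|_{1,\w}\le\sum_{T}\w_i\sigma_ih_i+2\|x_{T^c}\|_{1,\w}$. Together with
\eqref{nsp}, \eqref{low} and $\omega>0$, this yields
\[
\|h\|_2+\frac{\|h\|_1}{\sqrt k}\le
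K'\Big(\|Ah\|_2+\frac{\|x_{T^c}\|_{1,\w}}{\sqrt k}\Big),\qquad K'=K'(t,\omega,j).
\]
For \eqref{e1} use $\|Ah\|_2\le2\varepsilon$. For \eqref{e2} use
$\|Ah\|_2^2\le2\varepsilon\|h\|_1$, which implies
$K'\|Ah\|_2\le\|h\|_1/\sqrt k+K'^2\sqrt k\,\varepsilon/2$.

Suppose that no such $j$ exists. By \eqref{low}, a vector violating \eqref{nsp}
satisfies $(j-1)\sqrt k\|Ah\|_2<C\|h_{T^c}\|_1$. Letting $j\to\infty$, we obtain a
sequence of instances with $k\to\infty$, each with a set $F$ of outcomes $R$ such
that $\PP(F)=e^{-o(k)}$. For every $R\in F$ there is $h=h(R)$ with
$h_{T^c}\neq0$ and
\begin{equation}\label{viol}
\sum_{i\in T}\w_i\sigma_ih_i\ge(1-o(1))\|h_{T^c}\|_{1,\w}.
\end{equation}
Each $h(R)$ may be multiplied by a positive number. Whenever it is scaled so
that $\|h_{T^c}\|_1\le r$, we have
\begin{equation}\label{size}
\|Ah\|_2=o(\sqrt k),\qquad \|h\|_2\le C\sqrt k,\qquad \|h\|_1\le Ck .
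\end{equation}
For each of the two theorems we show that such a sequence cannot exist.

Theorem \ref{main} needs three lemmas, in which
$\kappa=\kappa_*+\eta$ with $0<\eta\le1/4$. Let $u$ be the vector supported on
$T$ with $(Gu)_T=\sigma$, and put $g=Gu$. This is the least squares certificate
of Fuchs \cite{F}. Define $\nu$ by $\|Au\|_2^2=\langle u,\sigma\rangle=\nu k$.
Then
\begin{equation}\label{nu}
\nu^2k\le\|u\|_2^2\le\nu k,\qquad 0<\nu\le1 .
\end{equation}
Part (1) of the first lemma is a Kantorovich-type inequality with a remainder.

\begin{Lemma}\label{cert}
Put $f=(\kappa+1)g-\kappa u-G\sigma$ and $\theta_0=\sqrt{1-1/(2\kappa_*)}$.
\begin{description}
\item[\rm(1)] If $S\subseteq T^c$ and $|S|\le r$, then
\[
\|g_S\|_2^2+\kappa^{-2}\|(Gg_S-f)_{T\cup S}\|_2^2\le r+\eta k .
\]
\item[\rm(2)] At most $Ck$ indices $i\notin T$ satisfy $|g_i|\ge\theta_0$.
\end{description}
\end{Lemma}

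\begin{proof}
(1) Let $G_W$ be the principal submatrix on $W=T\cup S$, and let
$Q=(G_W-I)(\kappa I-G_W)$. Then $0\preceq Q\preceq\kappa^2I$. Since
$G_Wu=\sigma+g_S$, we have $Qu=(f-Gg_S)_W$. By \eqref{nu},
\[
\kappa^{-2}\|Qu\|_2^2\le\langle u,Qu\rangle
\le\big((\kappa+1)\nu-\kappa\nu^2-1\big)k-\|g_S\|_2^2
\le\frac{(\kappa-1)^2}{4\kappa}k-\|g_S\|_2^2 .
\]
The function $(\kappa-1)^2/(4\kappa)$ equals $t-1$ at $\kappa_*$ and has
derivative at most $1/4$. This proves (1).

(2) Let $Z_0$ be the set of these indices, and assume $m=|Z_0|\ge s$. After
changing the signs of some columns, $g_i\ge\theta_0$ on $Z_0$. Let $\bar d$ and
$\mu$ be the averages of the diagonal and the off-diagonal entries of $G$ on
$Z_0$. Since $\langle A\one_{Z_0},Au\rangle\ge m\theta_0$,
\[
m\bar d+m(m-1)\mu=\|A\one_{Z_0}\|_2^2\ge\frac{m^2\theta_0^2}{\nu k},
\qquad\text{so}\qquad k\mu\ge\frac{\theta_0^2}\nu-\frac{\kappa k}{m-1}.
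\]
The average of $\|A\one_S\|_2^2$ over the $l$-element subsets of $Z_0$ is
$l(\bar d+(l-1)\mu)$. Taking $l=s$ gives $\bar d+(s-1)\mu\le\kappa$. Taking $l=r$
then gives a set $S$ with $|S|=r$ and $\|A\one_S\|_2^2\le r(\kappa-k\mu)$. Apply
the lower bound in \eqref{rip} to $\one_S-\lambda u$ and use \eqref{nu}. We get
\[
\kappa-1-k\mu\ge2\lambda\theta_0-\lambda^2\,\frac{\nu(1-\nu)}{t-1}
\qquad\text{for all }\lambda\ge0 .
\]
Hence $\nu<1$, and the best $\lambda$ gives
\[
\kappa-1+\frac{\kappa k}{m-1}\ge\theta_0^2\Big(\frac t\nu+\frac{t-1}{1-\nu}\Big)
\ge\theta_0^2\kappa_*=\kappa_*-\frac12 .
\]
As $\kappa\le\kappa_*+1/4$, it follows that $m\le4\kappa k+1$.
\end{proof}

The second lemma is the rigidity property. It implies that the columns on which
$|g_i|$ is nearly $1$ or larger have at most one approximate linear dependence.

\begin{Lemma}\label{rigid}
There is $\psi\in(0,1/4]$, depending only on $t$, with the following property.
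Put
\[
Z=\{i\notin T:|g_i|\ge1-\psi\},\qquad U=(T\cup Z)^c,\qquad
L(v)=\sum_{i\in Z}\sgn(g_i)v_i .
\]
If $\eta\le\psi$ and $k$ is large, then $|Z|\le Ck$ and every $v\in\R^N$ satisfies
\begin{equation}\label{rig}
\sqrt k\,\|v\|_2\le C\big(|L(v)|+\|v_U\|_1+\sqrt k\,\|Av\|_2\big).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\psi\le\min\{1/4,\,1-\theta_0,\,(t-1)/4\}$. Until $\psi$ is fixed at the
end, the constants $C$ do not depend on it. Lemma \ref{cert}(2) gives
$|Z|\le Ck$.

Form $Z'$ by adding to $Z$ the indices of the $\lceil\psi k\rceil$ largest
entries of $v_U$, or all of $U$ if it has fewer elements. The part $v''$ of $v$
outside $T\cup Z'$ satisfies
$\|v''\|_2+\|Av''\|_2\le C\|v_U\|_1/\sqrt{\psi k}$, by \eqref{up}. So it suffices
to prove \eqref{rig} when $v$ is supported on $T\cup Z'$.

Suppose first that $|Z'|\le r+s/(8\kappa)$. Let $v'$ consist of the $s$ largest
entries of $v$. Then $v-v'$ is $s$-sparse and
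$\|v-v'\|_2^2\le\|v'\|_2^2/(8\kappa)$. Hence
$\|Av\|_2\ge(1-8^{-1/2})\|v'\|_2\ge\|v\|_2/2$, and \eqref{rig} holds.

Otherwise $\pi_0=(r-\psi k)/|Z'|$ lies in $[2\tau_0,1-\tau_0]$ for some
$\tau_0>0$ depending only on $t$. Let $\tau$ be supported on $Z$, with
$\|\tau\|_\infty\le\tau_0$ and $\sum_i\tau_i=0$. Form a random set
$S\subseteq Z'$ by including each $i$ independently with probability
$\pi_i=\pi_0+\tau_i$. With probability $1-o(1)$ we have
$r-2\psi k\le|S|\le r$, and then
\[
\|g_S\|_2^2\ge(1-\psi)^2(r-4\psi k)\ge r-C\psi k .
\]
In that case Lemma \ref{cert}(1) gives
$\|(Gg_S-f)_{T\cup S}\|_2^2\le C\psi k$. For every $S$ this quantity is at most
$Ck$, since by \eqref{up} the submatrix of $G$ on $T\cup Z'$ has norm at most
$C$. Thus, for large $k$,
\[
\E\|(Gg_S-f)_{T\cup S}\|_2^2\le C\psi k .
\]

We multiply vectors coordinatewise and set $\pi_i=0$ off $Z'$. For $i\in T$, the
mean of $(Gg_S-f)_i$ is $(G(\pi g)-f)_i$. For $i\in Z'$, its mean conditional on
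$i\in S$ is
\[
(G(\pi g)-f)_i+d_i(1-\pi_i)g_i .
\]
By Jensen's inequality and $\pi_i\ge\tau_0$, these means form a vector on
$T\cup Z'$ of norm at most $C\sqrt{\psi k}$. Subtracting the corresponding
vector for $\tau=0$, we obtain
\[
\sum_{i\in T\cup Z'}\big((G(\tau g))_i-d_i\tau_ig_i\big)^2\le C\psi k .
\]
Pair this with $v$ and use $\|A(\tau g)\|_2\le C\sqrt k$. The result is
\begin{equation}\label{pair}
\sum_{i\in Z}d_i\tau_ig_iv_i\le C\sqrt{\psi k}\,\|v\|_2+C\sqrt k\,\|Av\|_2 .
\end{equation}

Split $Z$ into $Z_+=\{i\in Z:g_iv_i\ge0\}$ and $Z_-=Z\setminus Z_+$. Put
$m_\pm=\|v_{Z_\pm}\|_1$ and choose
$\tau=\tau_0(|Z_-|\one_{Z_+}-|Z_+|\one_{Z_-})/|Z|$. The left side of
\eqref{pair} is then at least $\tau_0\theta_0\min\{m_+,m_-\}$. Moreover
\[
\|v_{T^c}\|_1=2\min\{m_+,m_-\}+|L(v)|+\|v_U\|_1 .
\]
So \eqref{low} gives \eqref{rig} with an additional term
$C\sqrt{\psi k}\|v\|_2$ on the right. Fix $\psi$ so small that
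$C\sqrt\psi\le1/2$, and absorb this term.
\end{proof}

The third lemma adds a remainder to the argument of \cite{CZ}.

\begin{Lemma}\label{near}
There is $C_0\ge1$, depending only on $t$, with the following property. Fix
$0<\eta\le\psi$. Let $h$ satisfy \eqref{size} and
$\|h_{T^c}\|_1=M:=r-k^{3/4}$, and put
\[
\Delta=\Delta(h)=1-\frac{\langle\sigma,h\rangle}r+C_0\eta .
\]
Then for large $k$ we have $\Delta\ge\eta$ and
\begin{equation}\label{nearineq}
\|h_T-(t-1)\sigma\|_2^2+\|h_U\|_1+|L(h)+M|\le C\Delta k .
\end{equation}
\end{Lemma}

\begin{proof}
Write $h_{T^c}=h'+h''$, where $h'_i=\sgn(h_i)\min\{1,|h_i|\}$ for $i\notin T$,
and put $e=\|h''\|_1+\|h''\|_2^2$. Let $\widehat h$ have independent coordinates,
equal to $\sgn(h_i')$ with probability $|h_i'|$ and to $0$ otherwise. Define
\[
X=(1+a)h_T+\widehat h+2h'',\qquad Y=(1-a)h_T+\widehat h .
\]
These vectors have the same variances, and their means are $h\pm\phi$ with
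$\phi=ah_T+h''$. By \eqref{size} and \eqref{up}, the numbers
$\|A(h\pm\phi)\|_2^2$ differ by $o(k)$. Lemma \ref{round} with $l=k^{3/4}$
therefore gives $\E\|X\|_2^2\le\kappa\E\|Y\|_2^2+o(k)$. For large $k$ this
implies
\[
(a+1)^2\|h_T\|_2^2+\|h'\|_1+4e
\le\kappa_*\big((a-1)^2\|h_T\|_2^2+\|h'\|_1\big)+C\eta k .
\]
Now $(a+1)^2-\kappa_*(a-1)^2=2(a+1)$ and $\kappa_*-1=2(a+1)(t-1)$. Hence
$\|h_T\|_2^2+2e/(a+1)\le(t-1)r+C\eta k$, and so
\[
\|h_T-(t-1)\sigma\|_2^2+\frac{2e}{a+1}
\le2(t-1)\big(r-\langle\sigma,h\rangle\big)+C\eta k\le2(t-1)r(\Delta-\eta)
\]
if $C_0$ is large enough. This proves $\Delta\ge\eta$, $e\le C\Delta k$ and the
bound on the first term of \eqref{nearineq}.

For $i\notin T$ put $\tilde g_i=-\sgn(h_i)g_i$, and let
$\Sigma=\sum_i|h_i'|(1-\tilde g_i)^2$. The numbers $|h_i'|$ lie in $[0,1]$ and
have sum at most $r$, so Lemma \ref{cert}(1) gives
$\sum_i|h_i'|g_i^2\le r+\eta k$. Since
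$\langle g,h\rangle=\langle Au,Ah\rangle=o(k)$, we have
\[
\sum_i(|h_i'|+|h_i''|)\tilde g_i=\langle\sigma,h\rangle+o(k).
\]
Finally, $|h_i'|=1$ wherever $h_i''\ne0$, so
$\sum_i|h_i''|\tilde g_i\le e+\Sigma/4$. Expanding $\Sigma$ now gives
\[
\Sigma/2\le2\big(r-\langle\sigma,h\rangle\big)+\eta k+2e+o(k)\le C\Delta k .
\]
If $i\in U$, or if $i\in Z$ and $g_ih_i>0$, then $1-\tilde g_i\ge\psi$. The sum of
$|h_i|$ over these indices is therefore at most $\Sigma/\psi^2+e\le C\Delta k$.
To finish, observe that
$L(h)+M=\|h_U\|_1+2\sum_{i\in Z,\ g_ih_i>0}|h_i|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\bar p=1-p$, $\bar q=1-q$ and $\Lambda=1/\omega-1$. Let
$\kappa=\kappa_*+\eta$, where $\eta\in(0,\psi]$ is chosen below. Suppose that a
sequence satisfying \eqref{viol} exists, and scale each $h(R)$ so that
$\|h_{T^c}\|_1=r-k^{3/4}$.

Among the vectors $h(R)$, $R\in F$, let $h^0$ have the least value of $\Delta$.
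Apply Lemma \ref{rigid} to $h(R)-h^0$ and use Lemma \ref{near}. For every
$R\in F$ we get
\begin{equation}\label{close}
\|h(R)-h^0\|_2\le C\Delta(h(R))\sqrt k .
\end{equation}
Neither $h^0$ nor $Z$ depends on $R$, and $\|h^0\|_2^2+|Z|\le Ck$. Since
$\PP(F)=e^{-o(k)}$, inequality \eqref{hoef} provides some $R\in F$ with
\[
\|h^0_{Z\setminus R}\|_1\ge\bar q\|h_Z^0\|_1-o(k),\qquad
|Z\setminus R|\le\bar q|Z|+o(k).
\]
Fix this $R$, and write $h=h(R)$ and $\Delta=\Delta(h)$. Note that $\Delta\le C$
by \eqref{size}. By \eqref{nearineq} for $h^0$, by \eqref{close} and by the
Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
\|h_{Z\setminus R}\|_1\ge\bar qr-C\sqrt{\bar q}\,\Delta k-o(k).
\end{equation}
Let $J=T\setminus\wT_\alpha$. The vector $\one_J-(|J|/k)\one_T$ is orthogonal to
$\one_T$ and has squared norm $p\bar pk+O(1)$. Pair it with
$(\sigma_ih_i-(t-1))_{i\in T}$ and use \eqref{nearineq}. This gives
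\begin{equation}\label{head}
\sum_{i\in J}\sigma_ih_i\le\bar p\langle\sigma,h\rangle
+C\sqrt{p\bar p\Delta}\,k+o(k).
\end{equation}

Dividing \eqref{viol} by $\omega$, we have
\[
\langle\sigma,h\rangle+\Lambda\sum_{i\in J}\sigma_ih_i
\ge r+\Lambda\|h_{Z\setminus R}\|_1-o(k).
\]
Insert \eqref{tail} and \eqref{head} and divide by $r$. For some $C_1\ge1$
depending only on $t$,
\begin{equation}\label{final}
(1+\Lambda\bar p)(\Delta-C_0\eta)+\Lambda(p-q)
\le C_1\Lambda\big(\sqrt{p\bar p\Delta}+\sqrt{\bar q}\,\Delta\big)+o(1).
\end{equation}
Take $c_1=1/(2C_1^2)$ in \eqref{weight}. Then $\Lambda\bar p\le1$,
$C_1\Lambda\sqrt{\bar q}\le1/2$, and
\[
C_1\Lambda\sqrt{p\bar p\Delta}\le\frac\Delta2+\frac{C_1^2\Lambda^2p\bar p}2
\le\frac\Delta2+\frac{\Lambda(p-q)}2 .
\]
So \eqref{final} implies $\Lambda(p-q)\le4C_0\eta$.

On the other hand,
\[
\Lambda(p-q)=c_1\min\{\chi^2,(p-q)/\sqrt{\bar q}\}\ge c_1\Psi/2 .
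\]
The inequality is clear if $p-q\ge\bar q/2$. If $p\le1/2$, it follows from
$\chi^2\le2(p-q)$. In the remaining case $p\bar p\ge\bar q/4$, so
$\Psi\le\sqrt\Psi\le2(p-q)/\sqrt{\bar q}$.

The choice $\eta=\min\{\psi,c_1/(9C_0)\}\Psi$ thus gives a contradiction. Finally,
$\delta_{tk}\le\delta_t^*+2\eta/(\kappa_*+2)^2$ implies \eqref{rip} with
$\kappa=\kappa_*+\eta$ after rescaling. This determines $c_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
We give one example for each term of $\Psi$. In each of them we find, with
probability $1-o(1)$, a vector $x'\ne x$ such that $Ax'=Ax$ and
$\|x'\|_{1,\w}\le\|x\|_{1,\w}$ for all $\omega$. We may replace $t$ by $s/k$,
which tends to $t$, and so assume that $s=tk$. Only $A^TA$ matters, so redundant
rows can be removed afterwards.

\emph{The term $\chi^2$.} Here we may assume $p<1$. As in \cite{CZ,CL,DG} we use
a projection with a one-dimensional kernel. Put $\lambda=a-1<1$. If $p\le q$,
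let $x=\one_T$. If $p>q$, let $x$ equal $\max\{q/p,\lambda\}$ on $\wT_\alpha$ and
$(1-q)/(1-p)$ on $J=T\setminus\wT_\alpha$. In both cases $x_i\ge\lambda$ on $T$,
and
\[
\|x\|_1\ge k-O(1),\quad\|x_J\|_1\ge(1-q)k-O(1),\quad
\|x\|_2^2\le(1+C\chi^2)k+O(1).
\]
For the last bound, note that $q^2/p+(1-q)^2/(1-p)=1+\chi^2$ when $p>q$, and
that $q/p<\lambda$ implies $p\le\chi^2/(1-\lambda)^2$.

Let $P=T^c$ have $m=\lfloor(k-k^{3/4})/\lambda\rfloor=(a+1)r+o(k)$ elements. Put
\[
x'=\lambda\one_P,\qquad h=x-x',\qquad A=I-hh^T/\|h\|_2^2 .
\]
The $s$ largest entries of $h$ have squared norm $\|x\|_2^2+r\lambda^2$. Hence
every $s$-sparse unit vector $v$ satisfies
\[
1\ge\|Av\|_2^2\ge\frac{(m-r)\lambda^2}{\|x\|_2^2+m\lambda^2}
\ge\frac{a/\kappa_*}{a+C\chi^2}-o(1).
\]
The ratio of these bounds is at most $\kappa_*+C\chi^2+o(1)$. Also
$\|x'\|_1<\|x\|_1$, and \eqref{hoef} gives $\|x'_{\wT^c}\|_1<\|x_J\|_1$ with
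probability $1-o(1)$. Since
$\|v\|_{1,\w}=\omega\|v\|_1+(1-\omega)\|v_{\wT^c}\|_1$, every weight fails.

\emph{The term $\sqrt{1-q}$.} We begin with a matrix that attains the bound of
Theorem \ref{cz} but has room to spare on smaller supports. Let $P$ be disjoint
from $T$, with $m=3r$ elements, and put
\[
\ell_\pm=t\pm\sqrt{t^2-t},\qquad d_T=\frac t{2(t-1)},\qquad d_P=\frac{3t}2 .
\]
Then $\ell_+/\ell_-=\kappa_*$. Since $t>4/3$, we have $d_T<2$, and both $d_T$ and
$d_P$ lie in $[\ell_-+\zeta,\ell_+-\zeta]$ for some $\zeta=\zeta(t)>0$. For $v$
on $T\cup P$, let $\Sigma_T$ and $\Sigma_P$ be the sums of its entries over the
two sets. Choose $A_0$ with
\[
\|A_0v\|_2^2=\frac{(\Sigma_T+\Sigma_P)^2}k
+d_T\Big(\|v_T\|_2^2-\frac{\Sigma_T^2}k\Big)
+d_P\Big(\|v_P\|_2^2-\frac{\Sigma_P^2}m\Big).
\]
This is possible because the form is nonnegative, and we have
$A_0\one_T=(k/m)A_0\one_P$.

On $f_1k$ indices of $T$ and $f_2k$ indices of $P$, each eigenvalue of
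$A_0^TA_0$ is $d_T$, $d_P$ or an eigenvalue of
\[
Q(f_1,f_2)=\begin{pmatrix}d_T+(1-d_T)f_1&\sqrt{f_1f_2}\\
\sqrt{f_1f_2}&d_P+(1-d_T)f_2\end{pmatrix}.
\]
For all $f_1,f_2\ge0$ with $f_1+f_2=t$, this matrix has trace $2t$ and
determinant $t+d_T(2-d_T)(1-f_1)^2\ge t$. Its eigenvalues therefore lie in
$[\ell_-,\ell_+]$. Since
$Q(\theta f_1,\theta f_2)=\theta Q(f_1,f_2)+(1-\theta)Q(0,0)$, it follows that
\begin{equation}\label{slack}
\Big(\ell_-+\frac{\zeta l}s\Big)\|v\|_2^2\le\|A_0v\|_2^2
\le\Big(\ell_+-\frac{\zeta l}s\Big)\|v\|_2^2\qquad\text{if }\|v\|_0\le s-l .
\end{equation}

Next let $\Phi$ be block diagonal, each block being the orthogonal projection
of $\R^{ks}$ onto the vectors of sum zero. Then
\begin{equation}\label{phi}
(1-1/k)\|v\|_2^2\le\|\Phi v\|_2^2\le\|v\|_2^2\qquad\text{for $s$-sparse }v .
\end{equation}
Take so many blocks that a random set of density $q$ contains a whole block with
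probability at least $1-1/k$. In that case the set supports a probability vector
in $\ker\Phi$.

For each $D\subseteq P$ introduce a new group of coordinates $v^D$, indexed by
the columns of $\Phi$. Let $u^D$ be a unit vector with
$A_0\one_D=\|A_0\one_D\|_2\,u^D$. Write $v'=(v^D)_D$ and define
\[
A(v,v')=\Big(A_0v+\frac{\epsilon_0}{\sqrt s}\sum_D\langle\one,v^D\rangle u^D,\ \
\big(\sqrt t\,\Phi v^D\big)_D\Big).
\]
Suppose that $(v,v')$ is $s$-sparse and $l=\|v'\|_0$. The term added to $A_0v$
has norm at most $\epsilon_0\sqrt{l/s}\,\|v'\|_2$. Hence
\[
\Big|\|A(v,v')\|_2^2-\|A_0v\|_2^2-t\|v'\|_2^2\Big|
\le\frac{\zeta l}s\|v\|_2^2
+\Big(\epsilon_0^2\Big(1+\frac{\ell_+}\zeta\Big)+\frac tk\Big)\|v'\|_2^2 .
\]
By \eqref{slack} and $\ell_-<t<\ell_+$, the matrix $A$ still has the bounds
$\ell_\pm$ if $\epsilon_0=\epsilon_0(t)$ is small and $k$ is large.

Now let $D=P\setminus R$. With probability $1-o(1)$ we have $|D|\le2(1-q)m$, and
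the part of $R$ in group $D$ supports a probability vector $\pi\in\ker\Phi$. Let
$x'$ equal $(k/m)\one_{P\cap R}$ on $T\cup P$, equal
$(k\sqrt s/(m\epsilon_0))\|A_0\one_D\|_2\,\pi$ on group $D$, and vanish
elsewhere. Then $x'$ is supported in $R$, $Ax'=A\one_T$, and
$\|x'\|_1\le\mu k$ with $\mu=1+C\sqrt{1-q}$.

Divide the columns in $T$ by $\mu$ and take $x=\mu\one_T$. The ratio of the
bounds becomes at most $\mu^2\kappa_*\le\kappa_*+C\sqrt{1-q}$. We have $Ax'=Ax$
and $\|x'\|_{1,\w}\le\omega\mu k\le\|x\|_{1,\w}$ for every $\omega$.
\end{proof}

For Theorem \ref{plateau} we compare a sparse approximation of $h(R)$ with a
sparse approximation of its average over $R$. We match their variances
coordinate by coordinate, so that the unknown numbers $d_i$ cancel. The next
lemma does this for one coordinate.

\begin{Lemma}\label{scalar}
Let $1<b\le2$ and $q_0=b^{-2}$. Let $H$ be a random variable and $\cE$ an event,
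both determined by a random element $R$ with finitely many values, and assume
$\PP(\cE)\le q_0$. Put $\lambda=1$ on $\cE$ and $\lambda=4$ off $\cE$, and let
$m=\E(\lambda|H|)$ and $\xi=\min\{1,\lambda|H|\}$. There are numbers $\phi,V$ with
$|\phi|\le2\E|H|$ and $0\le V\le m$, and random variables $X,Y$, with the
following properties.
\begin{description}
\item[\rm(1)] $\E(X\mid R)=H+\phi$, $\E\Var(X\mid R)\le V$ and
$\PP(X\ne0\mid R)\le\pi$. Here $\E\pi\le m$, and $\pi-\xi$ is a linear combination
of $1$, $\one_{\cE}$, $\xi\one_{\cE}$, $\xi\one_{\cE^c}$ with constant
coefficients of modulus at most $\min\{1,4m\}$.
\item[\rm(2)] $\E Y=\phi-b\,\E H$, $\Var Y=V$ and $\PP(Y\ne0)\le b^2m$.
\item[\rm(3)] $\mathcal J:=(b-1)\E(H+\phi)^2-2b(\phi-b\,\E H)^2+(b+1)(m-V)\ge0$.
\end{description}
\end{Lemma}

\begin{proof}
The case $m=0$ is trivial. If $m\ge1$, take $\phi=b\,\E H$, $X=H+\phi$, $Y=0$,
$V=0$ and $\pi=1$. Assume now that $0<m<1$, and put
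\[
m_1=\E|H|\one_{\cE},\qquad m_2=\E|H|\one_{\cE^c},\qquad e=\E H\one_{\cE}.
\]
By symmetry we may assume $e\ge0$. Then
\[
m=m_1+4m_2,\qquad m_2\le(1-e)/4,\qquad |\E H-e|\le m_2,\qquad \E H^2\ge b^2e^2 .
\]
Given $R$, let $\widehat H$ equal $H/\xi$ with probability $\xi$ and $0$
otherwise. Its conditional mean is $H$. Its conditional variance is
$\xi(1-\xi)/\lambda^2$, which is at most $|H|/4$ off $\cE$.

For (2) we use the following fact. If $0<P\le1$ and $\mu^2(1-P)\le PV$, there is a
variable with mean $\mu$ and variance $V$ that is nonzero with probability at
most $P$. Indeed, let it take the values $\mu/P\pm\upsilon$ with probability
$P/2$ each and vanish otherwise, for a suitable $\upsilon$. We apply this with
$P=\min\{1,b^2m\}$, so there is nothing to check when $b^2m\ge1$.

\emph{Case $e\le q_0$.} Take $\phi=0$. Put $\tilde m=\min\{m_1,q_0\}$ and
$n_1=\E\xi\one_{\cE}\le\tilde m$. Choose $\theta\in[0,1]$ with
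$n_1+\theta(q_0-n_1)=\tilde m$; then $\theta\le\tilde m/q_0\le4m$. On $\cE$ let
$X=H$ with probability $\theta$, and in all other cases let $X=\widehat H$. We
may take $\pi=\xi+\theta(1-\xi)\one_{\cE}$, and $\E\pi\le\tilde m+4m_2\le m$. The
contribution of $\cE$ to $\E\Var(X\mid R)$ is at most
\[
(1-\theta)(n_1-n_1^2/q_0)=n_1(1-\tilde m/q_0)\le\tilde m-b^2\tilde m^2 .
\]
So (1) holds with $V=\tilde m-b^2\tilde m^2+m_2/4$. If $b^2m<1$, then
$\tilde m=m_1$ and
\[
mV=(m_1+4m_2)(m_1+m_2/4)-b^2m\,m_1^2\ge(1-b^2m)(m_1+m_2)^2,
\]
which gives (2). Finally, $m-V\ge b^2e^2+\frac{15}4m_2$ and
$b^2(2e+m_2)\le b^2(7e+1)/4\le\frac{11}4$. Hence
\[
\mathcal J\ge2b^3e^2-2b^3(e+m_2)^2+\tfrac{15}4(b+1)m_2
\ge\tfrac14(15-7b)m_2\ge0 .
\]

\emph{Case $e>q_0$.} Now $4m\ge b^2m>1$. Take $\phi=(e-q_0)/(1-q_0)\in(0,e]$, and
define $\theta$ by $(1-\theta)\PP(\cE^c)=1-q_0$. On $\cE$ let $X=H+\phi$. Off $\cE$
let $X=H+\phi$ with probability $\theta$; otherwise let $X$ be $\widehat H$ plus
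an independent Bernoulli variable of mean $\phi$. Then (1) and (2) hold with
\[
\pi=\one_{\cE}+\big(\xi+\theta+(1-\theta)\phi\big)\one_{\cE^c},\qquad
V=(1-q_0)\phi(1-\phi)+m_2/4,
\]
since $\E\pi\le e+4m_2\le m$. Put $e'=\E H-e$. We use $\E H^2\ge b^2e^2$ and
$m\ge e+4m_2$, substitute $e=q_0(1-\phi)+\phi$, and expand:
\begin{align*}
\mathcal J\ge{}&(b+1)\phi\Big[\Big(\frac4b-2\Big)(1-\phi)+(4b-2-b^2)\phi\Big]\\
&-e'\big[4b(1-\phi)+(b-1)(4b^2-2)\phi\big]-2b^3e'^2+\frac{15}4(b+1)m_2 .
\end{align*}
Since $1<b\le2$, the first line is at least $2\phi^2$. Also
$|e'|\le m_2\le(1-q_0)(1-\phi)/4$, which gives $m_2\le\frac3{16}$ and
$2b^3m_2\le\frac32b(1-\phi)$. So the second line is at least
\[
m_2\Big[\frac{15-7b}4(1-\phi)+\Big(\frac{15}4(b+1)-14(b-1)\Big)\phi\Big]
\ge m_2\Big(\frac14-3\phi\Big).
\]
Thus $\mathcal J\ge\min\{2\phi^2,\ 2\phi^2-\frac9{16}\phi+\frac3{64}\}$. The last
quadratic has negative discriminant, so $\mathcal J\ge0$.
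\end{proof}

\begin{proof}[Proof of Theorem \ref{plateau}]
Suppose that a sequence satisfying \eqref{viol} exists. Fix a small $\epsilon>0$,
and put
\[
b=(1-1/t+\epsilon)^{-1/2}\in(1,a),\qquad M=(t-1-4\epsilon)k .
\]
Note that $a\le2$. For $i\notin T$ let $\lambda_i=1$ if $i\in R$ and
$\lambda_i=4$ otherwise. Scale $h=h(R)$ so that
$\sum_{i\notin T}\lambda_i|h_i|=M$. Put $\xi_i=\min\{1,\lambda_i|h_i|\}$ and
\[
\Xi=\big(\xi_i\one_{\{i\in R\}},\ \xi_i\one_{\{i\notin R\}}\big)_{i\notin T},
\qquad\text{so that}\quad\|\Xi\|_2^2\le M .
\]

\emph{Step 1: conditioning.} We pass to a subset of $F$ on which linear
statistics of $\Xi$ concentrate. This is an energy increment argument, in the
spirit of the conditioning in \cite{RT}. At the cost of a factor $M+1$ in
$\PP(F)$, we may assume that $\sum_i\xi_i$ varies by at most $1$ on $F$. Choose a
nonempty $F'\subseteq F$ maximizing
\[
\|\E(\Xi\mid F')\|_2^2+\sqrt k\,\log\PP(F').
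\]
Comparison with $F$ gives $\PP(F')\ge e^{-M/\sqrt k}\PP(F)=e^{-o(k)}$. From now on
$R$ is conditioned to lie in $F'$.

Let $F_1,F_2$ be a partition of $F'$. Compare each part with $F'$, and average the
two inequalities with weights $\PP(F_1)$ and $\PP(F_2)$. This gives
\[
\PP(F_1)\,\|\E(\Xi\mid F_1)-\E\Xi\|_2^2\le\sqrt k\,\log2 .
\]
Let $v$ be a fixed vector with $\|v\|_\infty\le1$ and $\|v\|_1=O(k)$. For fixed
$\epsilon'>0$, the choice
$F_1=\{\pm\langle v,\Xi-\E\Xi\rangle\ge\epsilon'k\}$ gives
$\PP(F_1)=O(k^{-1/2})$. Moreover, the conditioning multiplies the bound
\eqref{hoef} by at most $e^{o(k)}$. For such vectors $v$ we therefore have
\begin{equation}\label{conc}
\langle v,\Xi\rangle=\E\langle v,\Xi\rangle+o(k),\qquad
\sum_{i\in R}v_i=q\sum_{i\notin T}v_i+o(k)
\end{equation}
in probability, and by boundedness also in mean. In particular the set
$B=\{i\notin T:\PP(i\in R)>b^{-2}\}$ has fewer than $\epsilon k$ elements for
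large $k$. Otherwise the indicator of $\lceil\epsilon k\rceil$ of them would
contradict \eqref{conc}, because $b^{-2}\ge q+\epsilon$.

\emph{Step 2: two test vectors.} Put $\bar h=\E h$ and $I=(T\cup B)^c$. For
$i\in I$ apply Lemma \ref{scalar} to $H=h_i$ and $\cE=\{i\in R\}$. This gives
$m_i,\phi_i,V_i,\pi_i,X_i,Y_i$, with $\sum_Im_i\le M$. For $i\in T\cup B$ put
$\phi_i=b\bar h_i$, $X_i=h_i+\phi_i$, $Y_i=0$ and $V_i=0$. Take the $X_i$
independent given $R$, and take the $Y_i$ independent. Since
$|\phi_i|\le2\E|h_i|$, both $\|\phi\|_2$ and $\|A\phi\|_2$ are $O(\sqrt k)$, by
\eqref{size} and \eqref{up}. Define
\[
\mathcal X=\E\|h+\phi\|_2^2+\sum_iV_i,\qquad
\mathcal Y=\|\phi-b\bar h\|_2^2+\sum_iV_i .
\]
We have $\sum_i\PP(Y_i\ne0)\le b^2M\le s-\epsilon k$ and
$\|A\bar h\|_2=o(\sqrt k)$. Hence Lemma \ref{round} gives
\begin{equation}\label{Y}
\|A\phi\|_2^2+\sum_id_iV_i\le\kappa\mathcal Y+o(k).
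\end{equation}

The sum $\sum_I\xi_i$ varies by at most $1+|B|$ on $F'$. By Lemma
\ref{scalar}(1) and \eqref{conc}, the sum $\sum_I(\pi_i-\xi_i)$ is within $o(k)$
of its mean in probability. So with probability $1-o(1)$,
\[
\sum_i\PP(X_i\ne0\mid R)\le k+M+2|B|+o(k)\le s-\epsilon k .
\]
For such $R$, Lemma \ref{round} gives
\[
\|h+\phi\|_2^2\le\|A\phi\|_2^2+\sum_i\big(d_i-1+o(1)\big)\Var(X_i\mid R)+o(k).
\]
For all other $R$ the left side is $O(k)$ and the right side is nonnegative.
Taking expectations and using $d_i\ge1$, we get
$\E\|h+\phi\|_2^2\le\|A\phi\|_2^2+\sum_i(d_i-1)V_i+o(k)$. With \eqref{Y} this
yields
\begin{equation}\label{XY}
\mathcal X\le\kappa\mathcal Y+o(k).
\end{equation}

\emph{Step 3: the contradiction.} Let
$\mathcal X_T=\E\|h_T+b\bar h_T\|_2^2\le\mathcal X$. Summing Lemma
\ref{scalar}(3) over $I$ gives
\[
(b-1)\mathcal X-2b\mathcal Y\ge(b-1)\mathcal X_T-(b+1)M .
\]
We have $\kappa\le2a/(a-1)\le2b/(b-1)$. So by \eqref{XY} the left side is at most
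$(b-1-2b/\kappa)\mathcal X_T+o(k)$. Therefore
\begin{equation}\label{last}
2b(b+1)^2\|\bar h_T\|_2^2\le2b\,\mathcal X_T\le\kappa(b+1)M+o(k).
\end{equation}
The vector $(\w_i\sigma_i/\omega)_{i\in T}$ does not depend on $R$ and has norm at
most $\Gamma\sqrt k$. Off $T$ we have $\w_i/\omega\ge\lambda_i$, because
$\omega\le1/4$. Averaging \eqref{viol} thus gives
$\Gamma\sqrt k\,\|\bar h_T\|_2\ge(1-o(1))M$. Inserting this in \eqref{last} and
letting $k\to\infty$, we obtain
\[
\kappa\Gamma^2\ge2b(b+1)(t-1-4\epsilon).
\]
As $\epsilon\to0$ the right side tends to $2a/(a-1)=\kappa_*+1$. This contradicts
\eqref{cond2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ceiling}]
Assume again that $s=tk$, and take $\Phi$ and $\ell_\pm$ from the proof of Theorem
\ref{converse}. For $v$ indexed by $T$ and $v'$ indexed by the columns of $\Phi$,
define
\[
A(v,v')=\Big(\frac{\langle\one,v\rangle+\langle\one,v'\rangle}{\sqrt k},\ \
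\sqrt t\Big(v-\frac{\langle\one,v\rangle}k\one_T\Big),\ \ \sqrt t\,\Phi v'\Big).
\]
By \eqref{phi}, replacing $\Phi$ by the identity changes the bounds on $s$-sparse
vectors by at most $t/k$. We make this replacement to compute them. The upper
bound $2t$ follows from the Cauchy--Schwarz inequality.

Consider a support with $(1-\theta)k$ indices in $T$ and $(t-1+\theta)k$ outside,
where $0\le\theta\le1$. Each eigenvalue of the Gram matrix is $t$ or an
eigenvalue of
\[
Q=\begin{pmatrix}1+(t-1)\theta&\sqrt{(1-\theta)(t-1+\theta)}\\
\sqrt{(1-\theta)(t-1+\theta)}&2t-1+\theta\end{pmatrix}.
\]
The diagonal of $Q-\ell_-I$ is positive. Using $\ell_++\ell_-=2t$ and
$\ell_+\ell_-=t$, we find
\[
\det(Q-\ell_-I)=\big((t-1)\ell_+-\ell_-\big)\theta+t\theta^2 .
\]
This is nonnegative, because $(t-1)\kappa_*=(a-1)^{-2}\ge1$. So the ratio of the
bounds for $A$ is at most $2t/\ell_-+o(1)=\kappa_*+1+o(1)$.

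Take $x=\one_T$. With probability at least $1-1/k$, the set $R$ supports a
probability vector $\pi\in\ker\Phi$. Then $x'=(0,k\pi)$ satisfies $Ax'=Ax$ and
$\|x'\|_{1,\w}=\omega k\le\|x\|_{1,\w}$ for every $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Part (1) follows from Theorems \ref{main} and \ref{converse}; for $p\le q$ the
lower bound is Theorem \ref{cz}, with $\omega=1$. Part (2) follows from Theorems
\ref{plateau} and \ref{ceiling}. For part (3), take the first example in the proof
of Theorem \ref{converse} with $x=\one_T$. Its ratio is at most $\kappa_*+o(1)$.
Append an identity block to make room for the prescribed number of false
indices, and place them so that they cover $P$. Then
$\|x'\|_{1,\w}\le\omega k\le\|x\|_{1,\w}$ for every $\omega$.
\end{proof}

\end{document}
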